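# Minimax Rates of Iterative Smoothing under Prescribed Schedules for Nonsmooth Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative smoothing minimizes an $(\alpha,\beta)$-smoothable convex function $f$ by querying a smooth approximation $f_{\eta_k}$ in round $k$. Jalilzadeh, Shanbhag, Blanchet and Glynn state that the schedule $\eta_k=1/k$ gives the rate $\mathcal O(1/K)$ for any choice of smoothing. We determine what each schedule can achieve on unconstrained Euclidean problems.

(I) **Minimax rates.** For every prescribed nonincreasing schedule, we give the dimension-free minimax error up to absolute constants. The lower bound covers randomized methods that make batches of exact queries. The matching scheme knows the horizon and the problem constants, and uses $\mathcal O(K+1/\epsilon^2)$ samples under unbiased noise of bounded variance. (a) *Arbitrary smoothings.* If the distinct levels are held for $m_1,m_2,\dots$ rounds, the best possible error is of order $(\sum_j m_j^2)^{-1/2}$. A strictly decreasing schedule therefore cannot beat the subgradient rate $1/\sqrt K$. (b) *Smoothings that are $\kappa$-Lipschitz in $\eta$.* For $\kappa\ge1$, with the other constants normalized to one, the schedule $1/k$ has minimax error of order $\min\{\sqrt\kappa/K,\,1/\sqrt K\}$.

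(II) **Nonconvergence.** We construct a function on $\mathbb R^4$ and a smoothing of it, monotone and continuous in $\eta$, on which the smoothed accelerated method with $\eta_k=1/k$ and exact gradients has the same positive optimality gap at every iteration.

## 1. Introduction

We study the convex program
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ has a minimizer $x^*$ with $\|x^*\|\le R$ and is accessible through smooth approximations of the following kind.

**Definition 1 (Smoothing family).** Let $\alpha,\beta>0$ and $\kappa\in[\beta,\infty]$. Convex differentiable functions $\{f_\eta\}_{\eta>0}$ form an *$(\alpha,\beta,\kappa)$-family* for $f$ if

1. $f_\eta\le f\le f_\eta+\beta\eta$;
2. $\nabla f_\eta$ is $(\alpha/\eta)$-Lipschitz;
3. $f_{\eta'}\le f_\eta+\kappa(\eta-\eta')$ whenever $\eta'<\eta$.

We call $\eta$ the *level* and $\kappa$ the *drift*. The family is *monotone* if $f_\eta\le f_{\eta'}$ whenever $\eta'<\eta$.

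For $\kappa=\infty$ the third condition is void, and we recover $(\alpha,\beta)$-smoothability [2, 3]. Requiring $\kappa\ge\beta$ loses nothing, since letting $\eta'\to0$ shows that $\beta$ can be replaced by $\min\{\beta,\kappa\}$.

Nesterov [15] obtained an error of $\mathcal O(R\sqrt{\alpha\beta}/K)$ in $K$ steps by accelerating on a single $f_\eta$. Jalilzadeh, Shanbhag, Blanchet and Glynn [11] lower the level at every step, so as to obtain asymptotically exact solutions. With exact gradients and no composite term, their scheme starts from $x_1=y_1$ and $\lambda_1=1$ and reads
$$y_{k+1}=x_k-\tfrac1{2k}\nabla f_{1/k}(x_k),\qquad \lambda_{k+1}=\tfrac{1+\sqrt{1+4\lambda_k^2}}2,\qquad x_{k+1}=y_{k+1}+\tfrac{\lambda_k-1}{\lambda_{k+1}}(y_{k+1}-y_k).\tag{s-APM}$$
Their Corollary 3(i) asserts that $f(y_{k+1})-f^*\le(4R^2+\beta)/k$ under $(1,\beta)$-smoothability alone. Their Theorem 4(i) is the stochastic counterpart. No relation between the smoothings at different levels is assumed. We ask what any method can achieve with this information, and how the answer depends on the schedule.

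### 1.1 Prior Research

(a) *Fixed and stagewise smoothing.* Beck and Teboulle [3] extended the result of [15] to arbitrary smoothable functions. Reduction and restart schemes keep the level fixed during each stage; see [1] and, recently, [18].

(b) *Iterative smoothing.* Boţ and Hendrich [5] and Tran-Dinh [17] change the level at every step, using the structure of Moreau and Nesterov smoothing. Xin and Deng [19] do so for Huber-type smoothings. Bian and Wu [4] allow general families that are Lipschitz in the level, which is the origin of condition 3. They obtain the rate $o(\log^p k/k)$ for $p\in(1/2,1]$. These results give sufficient conditions for particular schemes.

(c) *Lower bounds and inexact oracles.* Bounds of order $1/K$ are known for bilinear saddle-point problems [16]. Closest to our work is that of Devolder, Glineur and Nesterov [6]. They prove that errors must accumulate in fast methods with a $(\delta,L)$-oracle, by observing that subgradients provide such an oracle. A smoothing also provides one, but it is more informative: all answers at one level come from a single smooth convex function. Their bound therefore does not measure the value of reusing a level.

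Our hard instances adapt the randomly rotated maximum of affine functions of [13, 14], with local smoothing and a norm term as in [8, 10]. Our upper bound combines the accelerated step of Lan [12] with the partial momentum of intermediate gradient methods [7, 9].

### 1.2 Gaps and Contributions

We know of no earlier lower bound that depends on the smoothing schedule, or that shows regularity in $\eta$ to be necessary for all methods.

**(I) Minimax rates.** In Section 2 we associate an explicit number $\epsilon_*$ with each prescribed nonincreasing schedule. We prove that the dimension-free minimax error lies between $\epsilon_*/20$ and $17\epsilon_*$. Table 1 lists some consequences. In particular, no change of steplengths, momentum or batch sizes gives the rate $1/K$ for the schedule $1/k$ under smoothability alone.

**(II) Nonconvergence of (s-APM).** In Section 3 we show that (s-APM) can fail to converge in value on a fixed problem in $\mathbb R^4$. Thus Theorem 4(i) and Corollary 3(i) of [11] need an additional hypothesis. The standard smoothings, such as Nesterov's and log-sum-exp, have finite drift, and our example does not apply to them.

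| Schedule | Drift $\kappa$ | Order of the minimax error |
|---|---|---|
| best levels with multiplicities $m_j$ | $\infty$ | $(\sum_j m_j^2)^{-1/2}$ |
| $1/k$ | any | $\min\{\sqrt\kappa/K,\ K^{-1/2}\}$ |
| $k^{-b}$ | $\infty$ | $K^{-\min\{b,\,1/2\}}$ |
| $k^{-b}$ | $1$ | $K^{-\min\{b,\,\max\{2-b,\,1/2\}\}}$ |
| $2^{-\lfloor\log_2k\rfloor}$ | any | $1/K$ |

*Table 1: Rates after $K$ rounds for $\alpha=\beta=R=1$ and fixed $b>0$.*

**Notation.** We write $f^*=f(x^*)$, $(t)_+=\max\{t,0\}$ and $\operatorname{clip}(t;l,u)=\max\{l,\min\{t,u\}\}$. The norm $\|\cdot\|$ is Euclidean. The Moreau envelope of $h$ is $M_\eta h(x)=\min_p\{h(p)+\|p-x\|^2/(2\eta)\}$, with $M_0h=h$. The minimizing $p$ is the *proximal point*.

## 2. Minimax Rates of Smoothing Schedules

Section 2.1 states the model and the main result. Sections 2.2 and 2.3 prove the lower and upper bounds, and Section 2.4 evaluates the rate for specific schedules.

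### 2.1 Background and Main Result

Fix a schedule $\eta_1\ge\dots\ge\eta_K>0$ and finite batch sizes $N_1,\dots,N_K\ge1$. In round $k$, a *method* selects $N_k$ points using its earlier answers and a random seed. It receives the exact value and gradient of $f_{\eta_k}$ at each point. After round $K$ it outputs $\hat x$. The method knows the schedule and $\alpha,\beta,\kappa,R$.

An *instance* is a problem (1) together with an $(\alpha,\beta,\kappa)$-family. The minimax error is
$$\mathcal E=\sup_n\ \inf_{\text{methods}}\ \sup_{\text{instances on }\mathbb R^n}\mathbb E[f(\hat x)-f^*].$$

We divide the rounds into consecutive *blocks*. If $\kappa=\infty$, a block consists of all rounds with the same level. If $\kappa<\infty$, it consists of all rounds with the same value of $\lfloor\chi(\eta_k)\rfloor$, where
$$\chi(\eta)=\frac{\log(\eta_1/\eta)}{\log(1+\beta/\kappa)}.$$
Let $m_j$ be the size of block $j$ and $\theta_j$ its smallest level. Every round $k$ in block $j$ satisfies
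$$\theta_j\le\eta_k\le(1+\beta/\kappa)\theta_j\le2\theta_j.\tag{2}$$

Given $\epsilon>0$, call block $j$ *active* if $\beta\theta_j\le\epsilon$, and set
$$\sigma=\frac{\epsilon^2}{\alpha\beta R^2},\qquad v_j=\sqrt{\frac{\epsilon\theta_j}{\alpha R^2}},\qquad s_j=\operatorname{clip}(v_j;\ \sigma,\ m_j\sigma),\qquad \Phi(\epsilon)=\sigma+\sum_{j\text{ active}}m_js_j.\tag{3}$$
The function $\Phi$ is nondecreasing and right-continuous, and it tends to $0$ at $0$. Hence
$$\epsilon_*=\min\{\epsilon>0:\Phi(\epsilon)\ge1\}$$
exists and lies in $(0,R\sqrt{\alpha\beta}\,]$.

**Theorem 1 (Minimax error of a schedule).** For every nonincreasing schedule, all batch sizes and every $\kappa\in[\beta,\infty]$,
$$\epsilon_*/20\le\mathcal E\le17\epsilon_*.$$

Theorem 1 follows from Theorems 2 and 3 below. To interpret (3), recall that a subgradient method needs about $1/\sigma$ steps to reach accuracy $\epsilon$. An accelerated method at level $\theta_j$ needs about $1/v_j$ steps. Each round of an active block completes a fraction $s_j$ of the work, and the other rounds contribute nothing. A level held for $m_j$ rounds can speed up the subgradient method by a factor of order $m_j$ at most.

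**Normalization.** Divide all functions by $\sqrt{\alpha\beta}$ and relabel level $\eta$ as $\eta\sqrt{\beta/\alpha}$. This produces a $(1,1,\kappa/\beta)$-family with the same blocks, and divides $\mathcal E$ and $\epsilon_*$ by $\sqrt{\alpha\beta}$. All proofs in this section therefore take $\alpha=\beta=1$ and $\kappa\ge1$.

We use the following standard facts (see the Appendix).

**Lemma 1.** Let $h$ and $\tilde h$ be convex and $G$-Lipschitz, and let $\eta>0$.

(i) $M_\eta h$ is convex with $(1/\eta)$-Lipschitz gradient. If $\zeta\in\partial h(p)$, then $\nabla M_\eta h(p+\eta\zeta)=\zeta$.

(ii) $0\le M_{\eta'}h-M_\eta h\le G^2(\eta-\eta')/2$ for $0\le\eta'<\eta$.

(iii) If $0\le h-\tilde h\le d$, then $0\le M_\eta h-M_\eta\tilde h\le d$.

(iv) Suppose $\tilde h\le h$, with equality at the proximal point of $x$ for $\tilde h$. Then $M_\eta h$ and $M_\eta\tilde h$ have the same value and gradient at $x$.

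### 2.2 Lower Bounds

We first show the mechanism in a simple case, where the levels may even be chosen adaptively. The allowance $\beta\eta$ is used to lower the affine pieces that the method has not yet seen.

**Proposition 1 (Adaptive levels).** Consider a deterministic method that chooses its levels adaptively and in any order, using no level in more than $m$ rounds. If $n\ge K+2+\sum_kN_k$, then on some instance with an $(\alpha,\beta,\infty)$-family,
$$f(\hat x)-f^*\ge R\sqrt{\frac{\alpha\beta}{2m(K+1)}}.$$

*Proof.* Put $G=1/\sqrt{2m}$, $\Delta=GR/\sqrt{K+1}$ and $\pi_i(\eta)=\eta G^2\,\#\{k<i:\eta_k=\eta\}$. For orthonormal $u_1,\dots,u_{K+1}$, define
$$h_\eta(x)=\max\Big\{-\Delta,\ \max_i\,[G\langle u_i,x\rangle-\pi_i(\eta)]\Big\},\qquad f=h_0,\qquad f_\eta=M_\eta h_\eta.$$
Since $\pi_i(\eta)\le\eta/2$, Lemma 1 shows that this is a $(1,1,\infty)$-family. The minimum $f^*=-\Delta$ is attained at $-R\sum_iu_i/\sqrt{K+1}$.

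Once the queries of round $k$ are announced, choose $u_k$ orthogonal to all queries so far and to $u_1,\dots,u_{k-1}$. Answer using the envelope of $h_{\eta_k}$ with the pieces $i>k$ deleted. This function is already determined. At the end, choose $u_{K+1}$ in the same way and also orthogonal to $\hat x$.

Let $p$ be the proximal point of a round-$k$ query $x$ for the truncated function. Then $p=x-\eta_kG\sum_{i\le k}\mu_iu_i$ with $\mu_i\in[0,1]$. At $p$, piece $k$ is at least $-\eta_kG^2-\pi_k(\eta_k)$. Each piece $i>k$ equals $-\pi_i(\eta_k)$, which is no larger. By Lemma 1(iv), all answers agree with the final family. Finally, $f(\hat x)\ge G\langle u_{K+1},\hat x\rangle=0$. ∎

For the sharp bound, each round receives its own slope. Some pieces are hidden by permanent offsets in $f$, and others by temporary offsets in $f_\eta$.

**Theorem 2 (Lower bound).** Fix a nonincreasing schedule and the batch sizes. For all sufficiently large $n$ and every randomized method, some instance with a monotone $(\alpha,\beta,\kappa)$-family satisfies $\mathbb E[f(\hat x)-f^*]\ge\epsilon_*/20$.

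*Proof.* We may assume $\kappa<\infty$. Indeed, a large finite drift gives the same blocks as $\kappa=\infty$ and a smaller class of instances.

Put $\epsilon=0.99\epsilon_*$ and $\Delta=\epsilon/12$. Then $\Phi(\epsilon)<1$ and $\epsilon<R$. Let $I$ consist of the rounds in active blocks and the extra index $K+1$.

**(a) Slopes and permanent offsets.** For $k$ in an active block $j$, set $G_k=\frac1{12}\sqrt{\sigma/s_j}$. Set $G_{K+1}=\frac1{12}$. Then $G_i\le\frac1{12}$ for all $i\in I$, and
$$\sum_{i\in I}\frac{\Delta^2}{G_i^2}=R^2\Phi(\epsilon)<R^2.\tag{4}$$

Call a round $k$ of an active block $j$ *static* if $s_j\ge v_j$. For such a round, (2) and the identity $\theta_j\sigma=\epsilon v_j^2$ give
$$\eta_kG_k^2\le\frac{2\epsilon v_j^2}{144s_j}\le\frac{\epsilon s_j}{72}.$$
For $i\in I$, define
$$o_i=2\sum_{k<i,\ k\text{ static}}\eta_kG_k^2,\qquad\text{so that}\qquad 0\le o_i\le\frac{\epsilon}{36}=\frac\Delta3.\tag{5}$$
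If a round $k$ of an active block $j$ is not static, then $s_j=m_j\sigma$, and so $G_k^2=1/(144m_j)$.

**(b) Temporary offsets.** If $k$ is the $r$-th round of block $j$, let $\tau_k=\lfloor\chi(\eta_k)\rfloor+2+(r-1)/m_j$. Let $\tau_{K+1}=\lfloor\chi(\eta_K)\rfloor+3$. Define $\pi_i(0)=0$ and
$$\pi_i(\eta)=\frac{\eta}{10}\operatorname{clip}\big(\tau_i-\chi(\eta);\,1,\,3\big).$$
This function is nondecreasing and lies in $[\eta/10,3\eta/10]$. Since $|\eta\chi'(\eta)|\le\kappa/\log2$, its Lipschitz constant is at most $(3+\kappa/\log2)/10\le\kappa/2$.

Let $k$ lie in an active block $j$, and let $i>k$. Then
$$1\le\tau_k-\chi(\eta_k)\le3-1/m_j\qquad\text{and}\qquad\tau_i\ge\tau_k+1/m_j.$$
Hence $\pi_i(\eta_k)-\pi_k(\eta_k)\ge\eta_k/(10m_j)$. It follows that
$$[o_i+\pi_i(\eta_k)]-[o_k+\pi_k(\eta_k)]\ge2\eta_kG_k^2.\tag{6}$$
The permanent offsets supply this margin when $k$ is static, and the temporary ones supply it otherwise.

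**(c) The instance.** Let $\{u_i\}_{i\in I}$ be orthonormal, and let $\varphi(x)=(\|x\|-R)_+-\Delta$. Define
$$h_\eta(x)=\max\Big\{\varphi(x),\ \max_{i\in I}\,[G_i\langle u_i,x\rangle-o_i-\pi_i(\eta)]\Big\},\qquad f=h_0,\qquad f_\eta=M_\eta h_\eta.$$
Each $h_\eta$ is convex and $1$-Lipschitz. For $\eta'<\eta$, Lemma 1 gives
$$0\le f-f_\eta\le\tfrac3{10}\eta+\tfrac12\eta,\qquad 0\le f_{\eta'}-f_\eta\le\tfrac{\kappa+1}2(\eta-\eta').$$
So this is a monotone $(1,1,\kappa)$-family. By (4), the point $x^*=-\Delta\sum_{i\in I}u_i/G_i$ has norm less than $R$. It attains $f^*=-\Delta$.

**(d) Round $k$ does not reveal later pieces.** Choose $\delta>0$ so that $\delta'=\delta(4R+\eta_1)$ is at most $\epsilon/1000$, and at most $\eta_kG_k^2/2$ for every round $k\in I$. Let $h^k$ be $h_{\eta_k}$ with the pieces $i>k$ deleted. Suppose that
$$|\langle u_i,x\rangle|\le\delta\|x\|\qquad\text{for all }i\in I\text{ with }i\ge k.\tag{7}$$
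We claim that $M_{\eta_k}h^k$ and $f_{\eta_k}$ have the same value and gradient at $x$. Let $p$ be the proximal point of $x$ for $h^k$. By Lemma 1(iv), it suffices to show that no deleted piece exceeds $h^k$ at $p$.

If $\|p\|\ge4R$, then $\varphi(p)\ge\|p\|/2$, which dominates every affine piece.

Otherwise $\|x\|\le4R+\eta_1$, so the inner products in (7) are at most $\delta'$ in absolute value. Every subgradient of $\varphi$ at $p$ is a nonnegative multiple of $p$. The optimality condition for $p$ therefore reads
$$(1+t)p=x-\eta_k\sum_{i\in I,\ i\le k}\mu_iG_iu_i,\qquad t\ge0,\quad\mu_i\in[0,1].$$
In particular, $|\langle u_i,p\rangle|\le\delta'$ for $i>k$. There are two cases.

- If $k\notin I$, then $\eta_k>\epsilon$. Each deleted piece is at most $\delta'-\epsilon/10<-\Delta\le\varphi(p)$.
- If $k\in I$, then $\langle u_k,p\rangle\ge-\delta'-\eta_kG_k$. By (6), piece $k$ exceeds each deleted piece by at least $\eta_kG_k^2-2\delta'\ge0$.

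This proves the claim.

**(e) Random rotation.** Draw the orthonormal system $\{u_i\}$ uniformly at random. Run the method with round $k$ answered by $M_{\eta_k}h^k$, and regard $\hat x$ as a query in round $K+1$.

The queries of round $k$ depend only on the seed and on $\{u_i\}_{i<k}$. Given these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-K$. By Chebyshev's inequality and a union bound, (7) fails for some query with probability at most
$$\frac{(K+1)(1+\sum_kN_k)}{(n-K)\delta^2}.$$
This is at most $0.01$ for large $n$.

Outside this event, part (d) and induction on $k$ show that the run coincides with the run on the true family. If $\|\hat x\|\ge4R$, then $f(\hat x)\ge0$. Otherwise piece $K+1$ and (5) give $f(\hat x)\ge-\delta'-\Delta/3$. Averaging over the seed and the rotation, we obtain
$$\mathbb E[f(\hat x)-f^*]\ge0.99\Big(\frac\epsilon{18}-\frac\epsilon{1000}\Big)>\frac{\epsilon_*}{20}.$$
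Hence some fixed rotation gives the required instance. ∎

An exact oracle is a stochastic oracle with zero variance. Both lower bounds therefore apply to variable sample-size schemes, however fast the sample sizes grow.

### 2.3 A Matching Variable Sample-size Scheme

For the upper bound we allow noise and do not use function values.

**Assumption 1.** Conditionally on the past, the samples drawn at a point $x$ in round $k$ are independent, with mean $\nabla f_{\eta_k}(x)$ and mean squared error at most $\nu^2$.

A change of level costs an amount proportional to the weight carried as momentum. The scheme therefore carries only a part $B$ of its accumulated weight $A$ into each block. We state it for $\alpha=\beta=1$.

> **Algorithm 1: Blockwise acceleration with partial momentum**
>
> (0) Given $\epsilon$, set $y=u=0$, $A=0$ and $\bar A=R^2/(16\epsilon)$. Perform (1)–(3) for each active block $j$, in order.
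>
> (1) Set $B:=\min\{A,\ \epsilon^2m_j^2/\theta_j\}$ and $w:=y$.
>
> (2) For each round $k$ of the block, while $A<\bar A$:
> - set $a:=\min\{(\sqrt B+\sqrt{\theta_j}/2)^2-B,\ \bar A-A\}$ and $x:=(Bw+au)/(B+a)$;
> - let $\hat g$ be the mean of $\max\{1,\lceil a\nu^2/\epsilon\rceil\}$ samples of $\nabla f_{\eta_k}(x)$;
> - set, in this order, $u:=u-a\hat g$, $\ w:=(Bw+au)/(B+a)$, $\ B:=B+a$, $\ A:=A+a$.
>
> (3) Set $y:=((A-B)y+Bw)/A$. If $A=\bar A$, stop and output $y$.

All weights are deterministic. The analysis uses two lemmas, proved in the Appendix.

**Lemma 2.** Let $h$ be convex with $(1/\theta)$-Lipschitz gradient. Let $B\ge0$ and $a>0$ satisfy $a^2\le\theta(B+a)$. Put $x=(Bw+au)/(B+a)$ and $\hat g=\nabla h(x)+\xi$, where $\mathbb E\xi=0$. Then $u^+=u-a\hat g$ and $w^+=(Bw+au^+)/(B+a)$ satisfy
$$\mathbb E\big[(B+a)h(w^+)+\tfrac12\|u^+-x^*\|^2\big]\le Bh(w)+ah(x^*)+\tfrac12\|u-x^*\|^2+a^2\mathbb E\|\xi\|^2.$$

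**Lemma 3.** For every instance with $\alpha=\beta=1$, we have $f(x)-f^*\le\sqrt8\,\|x-x^*\|$ and $\|\nabla f_\eta(x)\|\le\sqrt8$ for all $x$ and $\eta$.

**Theorem 3 (Rate and oracle complexity).** Suppose Assumption 1 holds. For every nonincreasing schedule, there is a method that queries at most one point per round, draws at most $K+2\nu^2R^2/\epsilon_*^2$ samples, and satisfies $\mathbb E[f(\hat x)-f^*]\le17\epsilon_*$ on every instance.

*Proof.* Let $\epsilon=\epsilon_*$, so that $\sigma\le1$. Let $K'$ be the number of rounds in active blocks. We have $\Phi(\epsilon)\ge1$ and $s_j\le\sigma+\min\{v_j,m_j\sigma\}$. Hence one of the following cases holds.

**Case (a): $(K'+1)\sigma\ge1/2$.** Let $T=\min\{K',\lceil1/\sigma\rceil\}$. If $T=0$, output $0$. Its error is at most $\sqrt8R\le4\epsilon$.

Otherwise $1/(4\sigma)\le T\le2/\sigma$. Starting from $0$, take $T$ stochastic gradient steps in active rounds, with steplength $R/(3\sqrt T)$ and sample size $\max\{1,\lceil\nu^2\rceil\}$. By Lemma 3, each gradient estimate has second moment at most $9$.

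Expanding the squared distance to $x^*$ and summing shows that $\mathbb E\langle\nabla f_{\eta_k}(x_k),x_k-x^*\rangle$ has average at most $3R/\sqrt T\le6\epsilon$ over the query points $x_k$. By convexity and (2), each inner product is at least $f(x_k)-f^*-2\epsilon$. The mean of the query points thus has expected error at most $8\epsilon$. At most $K+2\nu^2/\sigma$ samples are drawn.

**Case (b): $\sum_{j\text{ active}}m_j\min\{v_j,m_j\sigma\}\ge1/2$.** Run Algorithm 1. Let $B_0$ and $B_1$ be the values of $B$ at the start and end of a block $j$. If $A$ does not reach $\bar A$ in this block, then
$$\sqrt{B_1}=\sqrt{B_0}+m_j\sqrt{\theta_j}/2.\tag{8}$$

*The algorithm reaches $\bar A$.* Suppose it does not. If $B_0=A$, then (8) shows that the block increases $\sqrt A$ by $\frac R{2\sqrt\epsilon}m_jv_j$.

Otherwise the block increases $A$ by at least $m_j\sqrt{\theta_jB_0}=\epsilon m_j^2$. Since $A\le R^2/\epsilon$ throughout, it increases $\sqrt A$ by at least $\frac R{2\sqrt\epsilon}m_j^2\sigma$.

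Summing over the blocks gives $\sqrt A\ge R/(4\sqrt\epsilon)=\sqrt{\bar A}$, a contradiction.

*The cost of one block.* Between blocks and within a block, respectively, consider
$$V=\mathbb E\big[A(f(y)-f^*)+\tfrac12\|u-x^*\|^2\big],\qquad W=\mathbb E\big[B(f_{\eta_k}(w)-f^*)+\tfrac12\|u-x^*\|^2\big].$$
The reserve $(A-B)\,\mathbb E[f(y)-f^*]$ is constant during step (2). At the start of the block, the reserve plus $W$ is at most $V$, because $f_{\eta_k}\le f$.

The inequality $a^2\le\theta_j(B+a)$ holds at $a=0$ and at $a=(\sqrt B+\sqrt{\theta_j}/2)^2-B$, and hence between them. Also, $\nabla f_{\eta_k}$ is $(1/\theta_j)$-Lipschitz and $f_{\eta_k}(x^*)\le f^*$. By Lemma 2, applied conditionally, a step of weight $a$ raises $W$ by at most $\epsilon a$.

Next account for the changes of level within the block, including a final change to $\theta_j$. By condition 3 and (2), they raise $W$ by at most $B_1\theta_j$ in total. When $\kappa=\infty$ there are no such changes. Replacing $f_{\theta_j}$ by $f$ costs at most another $B_1\theta_j$. By convexity in step (3), the block raises $V$ by at most
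$$\epsilon(B_1-B_0)+2\theta_jB_1.\tag{9}$$

*Summation.* When (8) holds, $B_1-B_0\ge m_j\sqrt{\theta_jB_1}/2$. Therefore
$$\frac{2\theta_jB_1}{B_1-B_0}\le\frac{4\sqrt{\theta_jB_1}}{m_j}=\frac{4\sqrt{\theta_jB_0}}{m_j}+2\theta_j\le6\epsilon.$$
In the final block, $2\theta_jB_1\le2\epsilon\bar A$. The increments $B_1-B_0$ sum to $\bar A$, so (9) yields
$$\mathbb E[f(y)-f^*]\le\frac{R^2}{2\bar A}+(1+6+2)\epsilon=17\epsilon.$$
At most $K+\bar A\nu^2/\epsilon=K+\nu^2R^2/(16\epsilon^2)$ samples are drawn. ∎

**Remark 1.** The term $\nu^2R^2/\epsilon_*^2$ is the classical sample complexity of stochastic convex optimization [14]. The schedule limits the accuracy that can be reached in $K$ rounds, but it does not enlarge this term.

### 2.4 Specific Schedules

**Corollary 1 (The value of reusing a level).** Every nonincreasing schedule satisfies
$$\epsilon_*\ge R\sqrt{\frac{\alpha\beta}{1+\sum_jm_j^2}}.\tag{10}$$
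If $\kappa=\infty$, then for any multiplicities $m_j$ some choice of levels attains this bound within a factor $\sqrt2$.

*Proof.* The bound follows from $s_j\le m_j\sigma$.

For the second claim, choose $\epsilon$ so that $\sigma=2/(1+\sum_jm_j^2)$, and choose decreasing levels $\theta_j\in[\epsilon/2,\epsilon]$. Then every block is active and $m_js_j\ge\min\{m_j^2\sigma,\sqrt{m_j^2\sigma/2}\}$.

If $m_j^2\sigma\ge2$ for some $j$, that term is at least $1$. Otherwise every term is at least $m_j^2\sigma/2$. In both cases $\Phi(\epsilon)\ge1$. ∎

Since $\sum_jm_j^2\le K\max_jm_j$, a guarantee of order $1/K$ for arbitrary smoothings requires one level to be held for a constant fraction of the rounds.

**Corollary 2 (Polynomial schedules).** Let $\alpha=\beta=R=1$, $\kappa\in[1,\infty]$ and $\eta_k=k^{-b}$ with $b>0$. Up to factors that depend only on $b$,
$$\mathcal E\asymp\max\Big\{K^{-b},\ \min\big\{K^{-1/2},\ \max\{K^{b-2},\sqrt\kappa/K\}\big\}\Big\}.\tag{11}$$

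*Proof.* By Theorem 1, it suffices to estimate $\epsilon_*$. The lower bound combines three estimates.

- If $\epsilon<K^{-b}$, no block is active and $\Phi(\epsilon)<1$. Thus $\epsilon_*\ge K^{-b}$.
- By (2), $m_j\le1+C_bK/\kappa$ for a constant $C_b$. Thus (10) gives $\epsilon_*\gtrsim\min\{K^{-1/2},\sqrt\kappa/K\}$.
- Put $b'=\min\{b,3/2\}$. From $s_j\le\sigma+v_j$ we get $\Phi(\epsilon)\le2K\epsilon^2+4\sqrt\epsilon\,K^{1-b'/2}$. Thus $\epsilon_*\gtrsim\min\{K^{-1/2},K^{b-2}\}$.

For the upper bound, let $\epsilon$ be $C$ times the right side of (11), with $C$ large in terms of $b$. All blocks that meet $[K/2,K]$ are then active. If the minimum in (11) equals $K^{-1/2}$, then $\Phi(\epsilon)\ge K\epsilon^2/2\ge1$.

Otherwise $\kappa<\infty$, and at most $(b+2)\kappa$ blocks meet $[K/2,K]$. Those of size at least $K/(4(b+2)\kappa)$ contain at least $K/4$ rounds in total. Each of them satisfies
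$$s_j\ge\min\{m_j\epsilon^2,\sqrt{\epsilon K^{-b}}\}\ge\frac1K\min\Big\{\frac{C^2}{4(b+2)},\sqrt C\Big\}\ge\frac4K.$$
Hence $\Phi(\epsilon)\ge1$. ∎

**Remark 2.** Rounding the schedule $1/k$ to $2^{-\lfloor\log_2k\rfloor}$ restores the rate $1/K$ for all smoothings, in line with stagewise schemes. Indeed, let $\alpha=\beta=R=1$, $\kappa=\infty$ and $K\ge2$. Some block has size $m\ge K/4$ and level $1/m$, so $\Phi(1/m)\ge1$ and $\epsilon_*\le4/K$. Thus two schedules that agree within a factor of two can have minimax errors of orders $1/\sqrt K$ and $1/K$.

## 3. Nonconvergence of (s-APM)

The bounds of Section 2 let the instance and its dimension depend on $K$. For (s-APM), a stronger failure occurs on one fixed instance.

**Theorem 4 (Constant optimality gap).** There exist a convex function $f:\mathbb R^4\to\mathbb R$ with a unique minimizer, a monotone $(1,3,\infty)$-family for $f$ that is continuous in $\eta$, a starting point, and a number $a>0$ such that (s-APM) satisfies
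$$f(y_k)-f^*=a^2\qquad\text{for all }k\ge1.$$

We prescribe an orbit on a level set of $f$ and compute the gradients needed to follow it. Each is a true gradient of $f$ at a nearby point. The family supplies these gradients by adding one affine piece per round. Since the orbit is slow to return near earlier positions, the old pieces do not interfere.

### 3.1 The Orbit

Identify $\mathbb R^4$ with $\mathbb C^2$, with the real inner product. Let $Q=\operatorname{diag}(1,2)$ and $\|x\|_Q^2=\langle Qx,x\rangle$. Define
$$c(t)=\big(e^{\mathrm it},\ e^{\mathrm i\sqrt2t}/\sqrt2\big).$$
Then $c''=-Qc$ and $\|c\|_Q^2=2$. Both complex coordinates of $c'$ have modulus one.

**Lemma 4.** For all $t$ and all $\tau>0$, we have $\|c(t+\tau)-c(t)\|_Q\ge\min\{\tau/2,1/\tau\}$.

*Proof.* Write $\tau=2\pi s$, and let $d(\cdot)$ denote the distance to $\mathbb Z$. The squared norm equals
$$4\sin^2(\pi s)+4\sin^2(\pi\sqrt2s)\ge16\big(d(s)^2+d(\sqrt2s)^2\big).$$
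If $s\le1/2$, the norm is at least $4s\ge\tau/2$.

Otherwise let $q\in[1,2s]$ be an integer nearest to $s$, and let $p$ be the integer nearest to $\sqrt2q$. Then $1\le|2q^2-p^2|\le4q\,d(\sqrt2q)$. Moreover,
$$d(\sqrt2q)\le d(\sqrt2s)+\sqrt2\,d(s)\le\sqrt3\,\big(d(s)^2+d(\sqrt2s)^2\big)^{1/2}.$$
The norm is therefore at least $1/(\sqrt3q)\ge\pi/(\sqrt3\tau)\ge1/\tau$. ∎

Put $t_k=\sqrt{2k}$ and $Y_k=c(t_k)$. Let $X_1=Y_1$. For $k\ge2$, let $X_k=Y_k+\omega_k(Y_k-Y_{k-1})$, where $\omega_k=(\lambda_{k-1}-1)/\lambda_k$. Define
$$D_k=2k(X_k-Y_{k+1}),\qquad Z_k=Q^{-1}D_k,\qquad P_k=X_k-D_k/k.$$
Thus $D_k$ is the gradient that takes (s-APM) from $X_k$ to $Y_{k+1}$, and $P_k$ is the corresponding proximal point.

**Lemma 5.** There exist $M\ge1$ and $\delta\in(0,1/2]$ such that:

(i) $\|Z_k-Y_k\|_Q\le M/t_k$ and $\|P_k-Y_k\|_Q\le M/t_k$ for all $k\ge1$;

(ii) $\|P_k-Z_i\|_Q\ge\|P_k-Z_k\|_Q$ whenever $(1-\delta)k<i<k$.

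*Proof.* (i) Since $\lambda_k-\lambda_{k-1}\to1/2$, we have $1-\omega_k=(6+o(1))/t_k^2$. Write $t=t_k$, and evaluate $c$ and its derivatives at $t$. Taylor's formula for $s\mapsto c(\sqrt{2s})$ gives
$$Y_k-Y_{k-1}=\frac{c'}t+\mathcal O(t^{-2}),\qquad Y_{k+1}-2Y_k+Y_{k-1}=\frac{c''}{t^2}-\frac{c'}{t^3}+\mathcal O(t^{-4}).$$
For $k\ge2$,
$$D_k=-t^2\big[(Y_{k+1}-2Y_k+Y_{k-1})+(1-\omega_k)(Y_k-Y_{k-1})\big]=Qc-\frac{5c'}t+o(1/t).$$
It follows that
$$Z_k=Y_k-\frac{5Q^{-1}c'}t+o(1/t),\qquad P_k=Y_k+\frac{c'}t+o(1/t).\tag{12}$$
This proves (i) for a suitable $M$.

(ii) For a fixed integer $r\ge0$, (12) gives
$$t_k(P_k-Z_{k-r})=(r+1)c'(t_k)+5Q^{-1}c'(t_k)+o(1).$$
The squared $Q$-norm of this vector tends to $(r+6)^2+2(r+7/2)^2$, which is strictly increasing in $r$. Hence there is a $k_0$ such that the inequality in (ii) holds whenever $k\ge k_0$ and $1\le k-i<10M$.

Set $\delta=\min\{1/k_0,1/(5M)\}$, and let $(1-\delta)k<i<k$. Then $\delta k>1$, so $k>k_0$. It remains to treat $k-i\ge10M$.

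In that case $\tau=t_k-t_i$ lies between $(k-i)/t_k$ and $\delta t_k$. Lemma 4 gives $\|Y_k-Y_i\|_Q\ge5M/t_k$. Since $t_i\ge t_k/2$, part (i) yields
$$\|P_k-Z_i\|_Q\ge\frac{5M-M-2M}{t_k}=\frac{2M}{t_k}\ge\|P_k-Z_k\|_Q.\qquad∎$$

### 3.2 The Smoothing Family

*Proof of Theorem 4.* Define
$$\ell_z(x)=\langle Qz,x\rangle-\tfrac12\|z\|_Q^2=\tfrac12\|x\|_Q^2-\tfrac12\|x-z\|_Q^2,\qquad f(x)=\max_{\|z\|_Q\le1}\ell_z(x).$$
This Huber function is convex and $\sqrt2$-Lipschitz. Its unique minimizer is $0$, and $f^*=0$. It satisfies $f(x)\le\frac12\|x\|_Q^2$, with equality when $\|x\|_Q\le1$.

Let $y_k,x_k,z_k,p_k$ be $a$ times $Y_k,X_k,Z_k,P_k$. By Lemma 5(i), we can fix $a>0$ so small that, for all $k$,
$$\|y_k\|_Q\le1,\qquad\|z_k\|_Q\le1,\qquad\tfrac12\|p_k-z_k\|_Q^2\le\delta/k.\tag{13}$$
Put $o_i(\eta)=1/i+2i(\eta-1/i)_+$, and define
$$h_\eta=\max\Big\{f-(1+\delta)\eta,\ \sup_{i\ge1}\,[\ell_{z_i}-o_i(\eta)]\Big\},\qquad f_\eta=M_\eta h_\eta.$$

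Each $h_\eta$ is convex and $\sqrt2$-Lipschitz. It is nonincreasing in $\eta$ and lies between $f-2\eta$ and $f$. By Lemma 1, $\{f_\eta\}$ is a monotone $(1,3,\infty)$-family.

If $(i-1)\eta\ge1$, then $o_i(\eta)\ge2\eta$, so piece $i$ is dominated by the first term of $h_\eta$. Only finitely many pieces matter when $\eta$ is bounded away from zero. The family is therefore continuous in $\eta$.

Now take $\eta=1/k$. The pieces $i>k$ are dominated by the first term, and $o_i(\eta)=1/i$ for $i\le k$. We claim that piece $k$ attains the maximum at $p_k$. By (13), its value there is at least
$$\tfrac12\|p_k\|_Q^2-\frac{1+\delta}k.$$
We compare this with the remaining terms.

- The first term of $h_\eta$ is no larger, because $f(p_k)\le\frac12\|p_k\|_Q^2$.
- A piece with $i\le(1-\delta)k$ is no larger, because $1/i\ge(1+\delta)/k$.
- A piece with $(1-\delta)k<i<k$ is at most piece $k$, by Lemma 5(ii) and $1/i>1/k$.

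This proves the claim, and so $Qz_k=aD_k\in\partial h_{1/k}(p_k)$. Since $x_k=p_k+aD_k/k$, Lemma 1(i) gives $\nabla f_{1/k}(x_k)=aD_k$. Consequently,
$$x_k-\tfrac1{2k}\nabla f_{1/k}(x_k)=y_{k+1}.$$
By induction, $(x_k,y_k)$ is the run of (s-APM) from $y_1$. Finally, $f(y_k)=\frac12a^2\|c(t_k)\|_Q^2=a^2$ for all $k$. ∎

**Remark 3.** The affected step of [11] is in the proof of their Lemma 5. The one-step inequality there bounds $F_{\eta_k}(y_{k+1})-F_{\eta_k}(x^*)$. The telescoping argument treats this quantity as $F_{\eta_{k+1}}(y_{k+1})-F_{\eta_{k+1}}(x^*)$. Smoothability bounds the difference only by $\mathcal O(\eta_k)$. Lipschitz dependence on the level bounds it by $\mathcal O(\eta_k-\eta_{k+1})$, which is smaller by a factor of order $k$.

## 4. Concluding Remarks

For a prescribed nonincreasing schedule, the dimension-free minimax error of problem (1) is determined by the condition $\Phi(\epsilon)\ge1$, up to absolute constants. It depends on how long each level is held, and levels within a relative distance of about $\beta/\kappa$ count as one. Lowering the level in every round preserves the rate $1/K$ only if the smoothings at different levels are related. Monotonicity and continuity in the level are not enough, and they do not even ensure that (s-APM) converges in value.

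Our lower bounds cover randomized methods with prescribed levels and deterministic methods with adaptive levels. We have not treated randomly chosen levels. The upper bound is proved without a composite term and for a known horizon.

## Appendix

**Proof of Lemma 1.** The envelope is convex, and its gradient is the $(1/\eta)$-Lipschitz map $x\mapsto(x-p)/\eta$, where $p$ is the proximal point [2, Chapter 6]. That point is characterized by $(x-p)/\eta\in\partial h(p)$. This gives (i).

Part (ii) follows from the conjugate formula
$$M_\eta h(x)=\max_{\|\zeta\|\le G}\{\langle\zeta,x\rangle-h^*(\zeta)-\tfrac\eta2\|\zeta\|^2\},\qquad\eta\ge0.$$
Part (iii) is immediate from the definition.

In (iv), the proximal objective for $h$ dominates that for $\tilde h$, and they agree at the minimizer of the latter. The two objectives therefore have the same minimizer and the same minimum. ∎

**Proof of Lemma 2.** Write $g=\nabla h(x)$. We have $w^+=x-a^2\hat g/(B+a)$. Smoothness and $a^2\le\theta(B+a)$ give
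$$(B+a)h(w^+)\le(B+a)h(x)-a^2\langle g,\hat g\rangle+\tfrac12a^2\|\hat g\|^2.$$
Also,
$$\tfrac12\|u^+-x^*\|^2=\tfrac12\|u-x^*\|^2-a\langle\hat g,u-x^*\rangle+\tfrac12a^2\|\hat g\|^2.$$
Add the two relations and take expectations, using $\mathbb E[\|\hat g\|^2-\langle g,\hat g\rangle]=\mathbb E\|\xi\|^2$. Since $B(w-x)=-a(u-x)$, the remaining terms satisfy
$$(B+a)h(x)-a\langle g,u-x^*\rangle=B[h(x)+\langle g,w-x\rangle]+a[h(x)+\langle g,x^*-x\rangle].$$
By convexity, this is at most $Bh(w)+ah(x^*)$. ∎

**Proof of Lemma 3.** We have $f_\eta(x^*)-\inf f_\eta\le\eta$, so smoothness gives $\|\nabla f_\eta(x^*)\|^2\le2$. For $r=\|x-x^*\|>0$ and any $\eta>0$,
$$f(x)\le f_\eta(x)+\eta\le f^*+\sqrt2\,r+\frac{r^2}{2\eta}+\eta.$$
Taking $\eta=r/\sqrt2$ proves the first claim. Every tangent plane of every $f_\eta$ lies below $f$, and hence below $f^*+\sqrt8\,\|\cdot-x^*\|$. Its slope therefore has norm at most $\sqrt8$. ∎
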